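# Sharp Resolution Limits for Counting and Locating Two Heteroscedastic Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pastor, Dupraz, Hbilou and Ansel recently studied Gaussian clusters in which each measurement vector has its own unknown covariance matrix, with eigenvalues in $[\sigma_{\min}^2,\sigma_{\max}^2]$. They recover the centroids when the sample size $N$ and the distances between centroids tend to infinity. This paper determines how far any method can relax the second requirement when there are at most two clusters. In dimension $d=o(N)$, one cluster can be distinguished from two exactly down to the separation
$$\pi\sigma_{\max}\sqrt{\gamma/\log(N/d)},$$
where $\gamma$ is an explicit function of $\sigma_{\min}/\sigma_{\max}$ involving complete elliptic integrals. The centroids can be located exactly down to the separation
$$\pi\sigma_{\max}\sqrt{\gamma/\log\min(N/d,N^{1/4})}.$$
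In fixed dimension, locating therefore needs twice the separation that counting needs. The lower bounds come from examples whose variances are built from Brownian exit times. Minimum-distance procedures attain both limits.

## 1. Introduction

Guarantees for Gaussian clustering depend on what is known about the noise. Consider two clusters of comparable sizes on the line. With a known variance, they can be detected at separation of order $N^{-1/4}$ (Laurent et al., 2016). With a common unknown variance, the optimal estimation rate is $N^{-1/8}$ (Wu and Yang, 2020). With one unknown variance per cluster, it is $N^{-1/12}$ (Hardt and Price, 2015). Recent work refines such rates according to the separation (Nguyen et al., 2026; arXiv:2612.46005). All these models have finitely many variance parameters.

Pastor et al. (2026), motivated by sensor networks, give each measurement vector its own covariance matrix. Their Theorem 1 identifies the centroids with the asymptotic fixed points of a mean-shift function. It holds even if the covariance matrices are unknown, but it requires the separation to tend to infinity.

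Individual unknown variances have mostly been studied for a single centroid (Chierichetti et al., 2014; Compton and Valiant, 2024; Han et al., 2026). Nguyen and Nguyen (2026) study the identifiability of general location-scale Gaussian mixtures through heat potentials. We know of no earlier separation threshold for the model of Pastor et al. with unknown covariance matrices, even up to constants. Three questions arise.

1. What is the smallest separation at which the number of clusters can be found?
2. Does that separation also suffice to locate the centroids?
3. How do the answers depend on the dimension?

## 2. Contributions and paper outline

Theorem 1 answers these questions, with exact constants, for at most two clusters.

1. We construct two clusters, at distance of order $1/\sqrt{\log(N/d)}$, that no test distinguishes from a single standard Gaussian. Thus any fixed uncertainty on the individual variances turns the polynomial rates above into logarithmic ones.
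2. We construct indistinguishable two-cluster models with different centroids. In fixed dimension, they exist up to twice the counting threshold.
3. We give procedures matching both lower bounds for every $d=o(N)$. The locating threshold does not depend on $d$ as long as $d\le N^{3/4}$. Beyond that point, the two thresholds coincide.

The lower bounds remain valid if more clusters are allowed. For upper bounds at vanishing separation, the restriction to two clusters is necessary (Remark 3).

Several tools are classical. Stopping a Brownian motion on two points is Skorokhod's (1965) embedding, and our second example is a mirror coupling (Lindvall and Rogers, 1986). The duality between Hermite test functions and least favourable priors follows Lepski et al. (1999) and Cai and Low (2011). Hiding a univariate law in a random direction is done as in Diakonikolas et al. (2017). The constant $\gamma$ comes from an equilibrium problem of the kind treated by Saff and Totik (1997).

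Section 3 describes the model and Section 4 states the main result. Section 5 presents the examples and Section 6 the procedures. The proofs are in the appendices.

## 3. Notation and cluster model

**Sets and laws.** We write $d_H$ for the Hausdorff distance, $\mathbb D$ for the open unit disc, and $\phi_v$ for the density of $\mathcal N(0,v)$. Laws are identified with their densities, and $\chi^2(P\|Q)=\int(P-Q)^2/Q$. The $\mathrm{He}_n$ are the monic Hermite polynomials for the weight $\phi_1$.

**Constants.** The letters $C,c$ denote positive constants that may depend on parameters declared fixed. They never depend on $N$, $d$ or the unknown model.

### 3.1 Cluster model

We observe independent vectors
$$Y_n\sim\mathcal N(x_{\kappa_n},\mathbf C_n),\qquad n=1,\dots,N,$$
in $\mathbb R^d$. The number $K\in\{1,2\}$ of clusters, the centroids $x_k$, the labels $\kappa_n$ and the matrices $\mathbf C_n$ are unknown. The numbers $0<a_0<1/2$ and $0<\sigma_{\min}<\sigma_{\max}$ are fixed and known.

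**Assumption 1.** *Each cluster contains at least $a_0N$ vectors.*

**Comment.** This is Assumption 1 of Pastor et al. (2026), imposed at the sample size under consideration.

**Assumption 2.** *The eigenvalues of every $\mathbf C_n$ lie in $[\sigma_{\min}^2,\sigma_{\max}^2]$.*

**Comment.** Pastor et al. also require a common eigenbasis. Our examples have one and our procedures do not use one. Theorem 1 therefore holds with or without that requirement.

Let $\mathcal M_1$ be the set of models with $K=1$. Let $\mathcal M_2(\Delta)$ be the set of models with $K=2$ and separation $s=\|x_1-x_2\|\ge\Delta$.

## 4. Resolution analysis

### 4.1 Preliminary material

The two minimax risks are
$$\mathcal R_{\rm count}(\Delta)=\inf_{\widehat K}\Big\{\sup_{\mathcal M_1}\mathbb P[\widehat K\ne1]+\sup_{\mathcal M_2(\Delta)}\mathbb P[\widehat K\ne2]\Big\},$$
$$\mathcal R_{\rm loc}(\Delta,\theta)=\inf_{\hat x_1,\hat x_2}\ \sup_{\mathcal M_2(\Delta)}\mathbb P\big[d_H(\{\hat x_1,\hat x_2\},\{x_1,x_2\})>\theta s\big].$$

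Put $r=1-\sigma_{\min}^2/\sigma_{\max}^2$ and $r'=\sqrt{1-r^2}$. Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kinds, as functions of the modulus. Define
$$\gamma=\frac1r\Big[1-\frac2\pi\,\mathsf E(r)\big(\mathsf E(r')-r^2\mathsf K(r')\big)\Big],\qquad \Delta_*(M)=\pi\sigma_{\max}\sqrt{\frac{\gamma}{\log M}}.\tag{1}$$
We have $r\le\gamma<1$ (Lemma 2), and $\gamma\sim\frac r2\log\frac1r$ as $r\to0$. For $r=0.1$, $0.5$ and $0.75$, the value of $\gamma$ is about $0.23$, $0.74$ and $0.92$.

### 4.2 Main result

**Theorem 1.** *Let $N/d\to\infty$, fix $0<\varepsilon<1$, and set*
$$\Delta_{\rm count}=\Delta_*(N/d),\qquad \Delta_{\rm loc}=\max\{\Delta_*(N/d),\,2\Delta_*(N)\}.$$

**(A)** *We have $\mathcal R_{\rm count}((1+\varepsilon)\Delta_{\rm count})\to0$ and $\mathcal R_{\rm count}((1-\varepsilon)\Delta_{\rm count})\to1$.*

**(B)** *For every $\theta>0$, $\mathcal R_{\rm loc}((1+\varepsilon)\Delta_{\rm loc},\theta)\to0$. For some $\theta>0$,*
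$$\liminf\mathcal R_{\rm loc}((1-\varepsilon)\Delta_{\rm loc},\theta)\ge1/2.$$

**Proof.** See Appendix A. ∎

From now on we rescale so that $\sigma_{\max}=1$. The admissible variances are then the numbers $1-z$ with $z\in I=[0,r]$.

**Remark 1.** The lower bound in (B) holds even though $K=2$ is known. Above $\Delta_{\rm loc}$ this knowledge is unnecessary, since (A) supplies $K$. In particular, every fixed positive separation allows consistent estimation.

**Remark 2.** If $\log d=o(\log N)$, then $\Delta_{\rm loc}\sim2\Delta_{\rm count}$. In that case both lower bounds hold even for matrices known to be diagonal.

**Remark 3.** If three clusters are allowed and $a_0<1/3$, counting is impossible at some fixed separation, whatever $N$. This follows from the series of Tychonoff (1935). Take a smooth density $f$, compactly supported in $(1-r,1)$, with $|f^{(l)}|\le C^{l+1}l!^{3/2}$. Put $\tilde f=\sum_l(-2\Delta^2)^lf^{(l)}/(2l)!$. Taylor expansion, the identity $\partial_y^2\phi_v=2\partial_v\phi_v$ and integration by parts give
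$$\int[\phi_v(\cdot-\Delta)+\phi_v(\cdot+\Delta)]f\,dv+\int\phi_v\,(f+2\tilde f_-)\,dv=\int\phi_v\,(f+2\tilde f_+)\,dv.$$
After normalization, three clusters have exactly the law of one. Their weights tend to $1/3$ as $\Delta\to0$.

## 5. Least favourable clusters

Start a Brownian motion $B$ at $0$, and let $\tau$ be its exit time from $(-L/2,L/2)$. On $\{\tau\le r\}$, the standard Gaussian $B_1$ has conditional law $\mathcal N(\pm L/2,1-\tau)$. So, outside an event of probability about $e^{-\pi^2r/(2L^2)}$, one Gaussian is a mixture of two admissible clusters.

This argument gives a lower bound with $r$ in place of $\gamma$. To reach $\gamma$, we modify the law of $\tau$ on $I$ so that it also imitates the late exits.

**Proposition 1.** *Fix $0<\delta<\gamma$ and $0<p<1$. For all small $L$, there are finitely supported positive measures $\nu,\nu'$ on $I$, of masses $1/2$ and $p$, with the following property. The laws*
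$$P=\int\big[\phi_{1-z}(\cdot-L/2)+\phi_{1-z}(\cdot+L/2)\big]\,d\nu(z),$$
$$P^\pm=\frac1{1+p}\Big[\phi_1(\cdot\mp pL)+\int\phi_{1-z}(\cdot\pm L)\,d\nu'(z)\Big]$$
*satisfy*
$$\chi^2(P\|\phi_1)+\chi^2(P^+\|P^-)\le Ce^{-\pi^2(\gamma-\delta)/L^2}.$$

**Proof.** See Appendix C. ∎

The law $P$ has separation $L$, whereas $P^\pm$ have separation $(1+p)L$. Letting $p\to1$ produces the factor two.

## 6. Counting and locating procedures

### 6.1 Fitting criterion

Put $a=a_0/2$. Let $\mathcal Q$ be the family of mixtures
$$P=\sum_{k=1}^2w_k\int\mathcal N(x_k,\mathbf C)\,d\pi_k(\mathbf C),\qquad w_k\ge a,\quad w_1+w_2=1,$$
where each $\pi_k$ is a probability on the matrices allowed by Assumption 2. A member of $\mathcal Q$ always comes with its representation. We write $s(P)=\|x_1-x_2\|$, so that $s(P)=0$ describes one cluster.

Define
$$D(P,Q)=\sup_H\big|\sqrt{P(H)}-\sqrt{Q(H)}\big|,$$
where $H$ ranges over closed half-spaces. Orthogonal projection onto a subspace preserves the form of $\mathcal Q$ and does not increase $D$.

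Two laws are *$M$-close* if $D(P,Q)\le M^{-1/2}\log M$. A law $Q$ *fits a sample at level $M$* if $D(\widehat P,Q)\le\frac12M^{-1/2}\log M$, where $\widehat P$ is the empirical law. Two laws fitting the same sample at level $M$ are $M$-close.

**Lemma 1.** *Consider $n\ge Md/3$ independent vectors in $\mathbb R^d$. As $M\to\infty$, the average of their laws fits them at level $M$ with probability tending to one, uniformly in $n$, $d$ and the laws.*

**Proof.** See Appendix E. ∎

**Proposition 2.** *Fix $\varepsilon,\theta>0$. The following hold for all large $M$, in every dimension.*

*(i) If $P,Q\in\mathcal Q$ are $M$-close and $s(P)\ge(1+\varepsilon)\Delta_*(M)$, then $s(Q)>0$.*

*(ii) If $P,Q\in\mathcal Q$ are $M$-close and both separations are at least $2(1+\varepsilon)\Delta_*(M)$, then their centroid sets are within Hausdorff distance $\theta s(P)$.*

*(iii) Let $\mathcal F\subset\mathcal Q$ consist of pairwise $M$-close laws with separations at least $(1+\varepsilon)\Delta_*(M)$. There is a list of at most $\log M$ members such that the centroid set of each $P\in\mathcal F$ is within $\theta s(P)$ of that of a listed member.*

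**Proof.** See Appendix D. ∎

### 6.2 The procedures

**Counting.** Return $\widehat K=1$ if some $Q\in\mathcal Q$ with $s(Q)=0$ fits the data at level $N/d$. Otherwise return $\widehat K=2$.

**Locating.** Put $M=N/d$ and $M'=N/(2\log N)$.

- **Step #1: [Split]** the data at random into two halves.
- **Step #2: [Reduce]** the dimension. Let $\mathcal F$ contain all $Q\in\mathcal Q$ with $s(Q)\ge(1+\varepsilon)\Delta_*(M)$ that fit the first half at level $M$. Let $\mathcal L$ be the linear span of the centroids in the list given by Proposition 2(iii).
- **Step #3: [Estimate]** the centroids. Project the second half onto $\mathcal L$. Return the centroids of any member of $\mathcal Q$ on $\mathcal L$ that fits these projections at level $M'$ and has separation at least $2(1+\varepsilon/2)\Delta_*(M')$.

The output is arbitrary if a required law does not exist.

## 7. Conclusion and perspectives

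For at most two clusters with unknown individual covariance matrices, the separation required by Pastor et al. (2026) can be lowered to $\Delta_{\rm loc}$ and no further. When $\Delta_{\rm count}<\Delta_{\rm loc}$, there is an intermediate range where two clusters can be detected but not located.

Our procedures search infinite families of laws, and we make no claim about their running time. Whether efficient algorithms reach these limits in high dimension is open. So is the sharp separation needed for three or more clusters.

## Appendix A. Proof of Theorem 1

### A.1 Upper bounds

The average law $\bar P$ of the observations belongs to $\mathcal Q$. By Lemma 1, it fits the data at level $N/d$ with probability tending to one. On that event, the counting procedure is correct if $K=1$. If $K=2$, a fitting one-cluster law would be $(N/d)$-close to $\bar P$, contrary to Proposition 2(i).

For locating, we may assume that $(1-2\theta)(1+\varepsilon)>1+\varepsilon/2$. With probability tending to one, each cluster makes up a proportion at least $a$ of each half, and the average law of the first half belongs to $\mathcal F$. Both true centroids are then within $\theta s$ of $\mathcal L$. Since $\Delta_*(M')\sim\Delta_*(N)$, their projections have separation at least
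$$(1-2\theta)s\ge2(1+\varepsilon/2)\Delta_*(M').$$

Condition on the split and on the first half. As $\dim\mathcal L\le2\log N$, Lemma 1 applies to the projected second half at level $M'$. By Proposition 2(ii), the output is within $\theta s$ of the projected centroids with probability tending to one. The total error is then at most $2\theta s$, and $\theta$ is arbitrarily small.

### A.2 Lower bounds

We use i.i.d. samples from mixtures whose cluster weights exceed $a_0$. Given the latent labels and variances, such a sample follows the model of Section 3, except on an event of vanishing probability. Lower bounds for these samples thus apply to the minimax risks.

**Counting.** Take $L=(1-\varepsilon)\Delta_*(N/d)$ and $\delta$ small. Proposition 1 gives $\chi:=\chi^2(P\|\phi_1)=o(d/N)$.

Draw $e$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $P_e$ be the product of $P$ along $e$ and the standard Gaussian on $e^\perp$. Its centroids are $\pm Le/2$. Its covariance matrices $\mathbf I_d-zee^{\mathsf T}$ commute and satisfy Assumption 2.

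Since $P$ is even, its likelihood ratio has the expansion
$$\ell=P/\phi_1=1+\sum_{j\ge2}c_j\mathrm{He}_j/\sqrt{j!},\qquad\sum_j c_j^2=\chi.$$
For $Y\sim P_0=\mathcal N(0,\mathbf I_d)$, it follows that
$$\mathbb E[\ell(e^{\mathsf T}Y)\ell(e'^{\mathsf T}Y)]=1+\sum_{j\ge2}c_j^2(e^{\mathsf T}e')^j\le1+\chi(e^{\mathsf T}e')^2.$$
For independent $e,e'$, the variable $e^{\mathsf T}e'$ is sub-Gaussian with variance proxy $1/d$. Hence
$$1+\chi^2\big(\mathbb E_eP_e^{\otimes N}\,\|\,P_0^{\otimes N}\big)\le\mathbb E\exp\big(N\chi(e^{\mathsf T}e')^2\big)\le(1-2N\chi/d)^{-1/2}\to1.$$
This proves the lower bound in (A). If $\log d=o(\log N)$, then $N\chi\to0$, so $e$ may instead be the first coordinate vector.

**Locating, $d>N^{3/4}$.** Here $\Delta_{\rm loc}=\Delta_*(N/d)$, and we use the same laws $P_e$. An error of at most $L/8$ implies the event $A_e$ that the direction $\hat e$ of $\hat x_1$ satisfies $|\hat e^{\mathsf T}e|\ge1/2$. Hoeffding's inequality gives $\mathbb E_eP_0^{\otimes N}(A_e)\le2\exp(-d/8)$. By Cauchy–Schwarz,
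$$\mathbb E_eP_e^{\otimes N}(A_e)\le\big(2\exp(-d/8)(1+\chi)^N\big)^{1/2}\to0.$$

**Locating, $d\le N^{3/4}$.** Here $\Delta_{\rm loc}=2\Delta_*(N)$. Take $L=(1-\varepsilon/2)\Delta_*(N)$. Fix $p<1$ such that $p/(1+p)>a_0$ and $(1+p)(1-\varepsilon/2)\ge2(1-\varepsilon)$. Put $P^\pm$ on the first coordinate and standard Gaussians on the others.

For small $\delta$, we have $N\chi^2(P^+\|P^-)\to0$, so the total variation distance between the two samples vanishes. Both models have separation $s=(1+p)L\ge(1-\varepsilon)\Delta_{\rm loc}$. Their centroid sets $\{-L,pL\}$ and $\{-pL,L\}$ are at distance at least $(1-p)L$. If $\theta<(1-p)/(2+2p)$, no output is successful for both, so the risk is at least $1/2-o(1)$. Taking also $\theta\le1/8$ covers both ranges of $d$. ∎

## Appendix B. Instrumental lemmas

Define $g(r\sin^2u)=|\operatorname{Im}u|$. This function is continuous on $\mathbb C$, harmonic off $I$, and zero exactly on $I$. Both halves of Theorem 1 rest on the next lemma.

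**Lemma 2.** *We have $r\le\gamma<1$. There is a continuous function $V$ on $\overline{\mathbb D}$, harmonic on $\mathbb D\setminus I$, such that:*

*(i) $V=0$ on $I$, and $V(z)=\gamma-\operatorname{Re}z$ for $|z|=1$;*

*(ii) $V$ is strictly decreasing on $[r,1]$;*

*(iii) $V\ge-Cg^2$ near $I$.*

**Proof.** Put $b(t)=|1-re^{it}|$ and
$$R(z)=\sqrt{1+r^2-r(z+1/z)},\qquad q(z)=\frac2\pi\int_0^\pi\frac{\sin^2t\,dt}{(1-2z\cos t+z^2)\,b(t)}.$$
The principal root $R$ is holomorphic near $\overline{\mathbb D}\setminus I$, and $R(e^{it})=b(t)$. The Taylor coefficients of $zq(z)$ are the Fourier sine coefficients of the real-analytic function $\sin t/b(t)$. Thus $q$ extends holomorphically beyond $\overline{\mathbb D}$, and $\operatorname{Im}(e^{it}q(e^{it}))=\sin t/b(t)$. Also $q>0$ on $[0,1)$.

Set $V(z)=-\operatorname{Re}\int_r^zRq$. Substitute $z=r\sin^2u$ with $\operatorname{Im}u\ge0$, so that $R=i\cot u\,\sqrt{1-rz}$. This gives
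$$V=\operatorname{Im}\int_{\pi/2}^uA,\qquad A(u)=2r\cos^2u\,\sqrt{1-rz}\,q(z).$$
The function $A$ is holomorphic on the simply connected domain $\{|r\sin^2u|<1\}$. It is $\pi$-periodic and nonnegative on the real axis. Hence $V$ is single-valued, continuous and zero on $I$. The expansion $V=A(\operatorname{Re}u)\operatorname{Im}u+O((\operatorname{Im}u)^2)$ gives (iii). Since $V'=-Rq<0$ on $(r,1)$, (ii) holds.

On the circle, $\frac d{dt}V(e^{it})=\sin t$. So $V+\operatorname{Re}z$ has there the constant value
$$\Gamma(r)=1-\int_r^1R(x)q(x)\,dx.$$
For $r<x<1$ we have $R(x)\le1-r\le b(t)$, whence $0<Rq\le1$. Thus $r\le\Gamma(r)<1$.

It remains to show that $\Gamma=\gamma$. Direct differentiation gives
$$\frac\partial{\partial r}\frac{R(x)}{b(t)}=-\frac{(1-r^2)(1-2x\cos t+x^2)}{2xR(x)b(t)^3}.$$
As $R(r)=0$,
$$\Gamma'(r)=\frac{1-r^2}\pi\int_r^1\frac{dx}{xR(x)}\int_0^\pi\frac{\sin^2t}{b(t)^3}\,dt=\frac{2(1-r^2)}{\pi r^2}\,\mathsf K(r')\big(\mathsf K(r)-\mathsf E(r)\big).$$
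Indeed, the first integral is $\mathsf K(r')$, by the symmetry $x\mapsto1/x$ and the substitution $rx=1-r'^2\sin^2\vartheta$. Integration by parts turns the second into the classical integral $r^{-1}\int_0^\pi\cos t\,dt/b(t)=2(\mathsf K(r)-\mathsf E(r))/r^2$.

The function $\gamma$ in (1) has the same derivative. This follows from
$$\frac{d\mathsf E(r)}{dr}=\frac{\mathsf E(r)-\mathsf K(r)}r,\qquad\frac d{dr}\big(\mathsf E(r')-r^2\mathsf K(r')\big)=-r\mathsf K(r'),$$
and Legendre's relation $\mathsf E(r)\mathsf K(r')+\mathsf E(r')\mathsf K(r)-\mathsf K(r)\mathsf K(r')=\pi/2$. Both $\Gamma$ and $\gamma$ tend to $1$ as $r\to1$, so they coincide. ∎

We next use a special case of Hörmander (1990, Theorem 4.4.2). If $\psi$ is subharmonic on $\mathbb D$ and $\int_{\mathbb D}|f|^2e^{-\psi}<\infty$, then $\bar\partial v=f$ has a solution with $\int_{\mathbb D}|v|^2e^{-\psi}\le4\int_{\mathbb D}|f|^2e^{-\psi}$.

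**Lemma 3.** *Fix $\delta>0$. There are $\rho>1$ and $\eta>0$ such that, for all large $\lambda$, some real polynomial $F=\sum f_kz^k$ satisfies*
$$|f_k|\le\rho^{-k}e^{\lambda(\gamma+\delta)},\qquad |F(z)e^{-\lambda z}-1|\le e^{-2\eta\lambda}\quad\text{when }\operatorname{dist}(z,I)\le\eta.$$

**Proof.** Let $V_1=V+\epsilon g$, where $\epsilon\max_{\overline{\mathbb D}}g=\delta/2$. By Lemma 2(iii), $V_1>0$ on $\{0<g\le t_0\}\subset\mathbb D$ for some $t_0>0$. So $V_1$ satisfies the sub-mean inequality at points of $I$, and is subharmonic on $\mathbb D$. By the maximum principle, $U=\operatorname{Re}z+V_1\le\gamma+\delta/2$.

Take a smooth cutoff $\zeta$, equal to $1$ on $\{g\le t_0/2\}$ and supported in $\{g\le t_0\}$. On the support of $\bar\partial\zeta$ we have $V_1\ge2c$ for some $c>0$. Hörmander's theorem gives $v$ with
$$\bar\partial v=e^{\lambda z}\bar\partial\zeta,\qquad\int_{\mathbb D}|v|^2e^{-2\lambda U}\le Ce^{-4c\lambda}.$$
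The function $F_\lambda=\zeta e^{\lambda z}-v$ is holomorphic, and $\int_{\mathbb D}|F_\lambda|^2e^{-2\lambda U}\le C$. By the mean value inequality, $|F_\lambda|\le Ce^{\lambda(\gamma+\delta/2)}$ on each fixed compact subset of $\mathbb D$.

On the open set $\{g<t_0/2,\ V_1<c\}$, the function $ve^{-\lambda z}$ is holomorphic with $L^2$ norm at most $Ce^{-c\lambda}$. Hence $|F_\lambda e^{-\lambda z}-1|\le Ce^{-c\lambda}$ on a fixed neighbourhood of $I$.

Choose $\rho>1$ with $\rho^2(\gamma+\delta/2)<\gamma+\delta$. The function $F_{\rho^2\lambda}(z/\rho^2)$ satisfies the first required bound, by Cauchy's estimate on $|z|=\rho$. For small $\eta$, it satisfies the second strictly. Take the real parts of its Taylor coefficients and truncate the series at a high enough degree. ∎

**Lemma 4.** *Fix $\delta>0$, and let $\xi\sim\mathcal N(0,1)$. For all large $\omega$, some real polynomial $h$ satisfies*
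$$\big|e^{-\omega^2z/2}\,\mathbb Eh(x+\sqrt{1-z}\,\xi)-\sin\omega x\big|\le|x|/\omega\qquad(|x|\le1,\ z\in I),\tag{2}$$
$$\int|h'(y)|\,e^{-(|y|-1)_+^2/4}\,dy\le e^{(\gamma+2\delta)\omega^2/2}.\tag{3}$$

**Proof.** Take $F$ from Lemma 3 with $\lambda=\omega^2/2$, and set
$$h=\omega\sum_kf_k\frac{(-2)^kk!}{(2k+1)!}\mathrm{He}_{2k+1}.$$
The generating function $\sum_n\mathbb E\,\mathrm{He}_n(x+\sqrt{1-z}\,\xi)\,t^n/n!=e^{tx-zt^2/2}$ gives
$$\mathbb Eh(x+\sqrt{1-z}\,\xi)=\omega\sum_l\frac{(-2)^lx^{2l+1}}{(2l+1)!}F^{(l)}(z).$$
With $e^{\lambda z}$ in place of $F$, the right side equals $e^{\lambda z}\sin\omega x$. Cauchy's estimate on a circle of radius $\eta$ gives
$$|F^{(l)}(z)-\lambda^le^{\lambda z}|\le l!\,\eta^{-l}e^{\lambda z-\eta\lambda}.$$
So the left side of (2) is at most $C\omega e^{-\eta\lambda}|x|$.

For (3), note that $h'$ is even and that
$$e^{-(|y|-1)_+^2/4}\le Ce^{-|y|/2}[\phi_1(y-2)+\phi_1(y+2)]^{1/2}.$$
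By Cauchy–Schwarz, the integral is at most $C\|h'(2+\xi)\|_{L^2}$. The expansion $\mathrm{He}_n(2+\xi)=\sum_j\binom nj2^j\mathrm{He}_{n-j}(\xi)$ yields $\|\mathrm{He}_n(2+\xi)\|_{L^2}\le\sqrt{n!}\,e^{2\sqrt n}$. Since $2^kk!\le\sqrt{(2k+1)!}$, the integral is at most
$$C\omega e^{\lambda(\gamma+\delta)}\sum_k\rho^{-k}\sqrt{2k+1}\,e^{2\sqrt{2k}}.$$
The series converges, which proves (3). ∎

## Appendix C. Proof of Proposition 1

We work in the real Hilbert space with norm $\|f\|_*^2=\int f(y)^2e^{y^2/2+|y|}dy$. It satisfies
$$\Big|\int f\Big|\le C\|f\|_*,\qquad\int\frac{f(y-x)^2}{\phi_1(y-x')}\,dy\le C\|f\|_*^2\quad(|x-x'|\le1).\tag{4}$$

### C.1 The exit time

Put $\lambda=\pi^2/(2L^2)$, $\rho=1-\delta/2$, $z_0=r\delta/4$ and $z_1=z_0+\rho<1$. Start a Brownian motion at $pL$, and let $\tau$ be its exit time from $(0,L)$. Let $m$ and $m_0$ be the laws of $\tau$ restricted to exits at $L$ and at $0$.

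The measure $m$ has mass $p$. By the sine expansion of the Dirichlet heat kernel, its density is
$$\frac\pi{L^2}\sum_{j\ge1}(-1)^{j-1}j\sin(j\pi p)\,e^{-j^2\lambda z}.$$
For $z\ge z_0$ and large $\lambda$, this lies between $c\lambda e^{-\lambda z}$ and $C\lambda e^{-\lambda z}$. The same bounds hold for $m_0$. The strong Markov property at time $\min(\tau,z_1)$ therefore gives
$$\phi_1(\cdot-pL)=f(\cdot-L)+\int_0^{z_1}\phi_{1-z}\,dm_0+f_{\rm late},\tag{5}$$
where $f=\int_0^{z_1}\phi_{1-z}\,dm$ and $\|f_{\rm late}\|_*\le C\,\mathbb P[\tau>z_1]\le Ce^{-\lambda z_1}$.

### C.2 Moving the exit time into $I$

We claim that some finitely supported positive measure $\nu_p$ on $I$, of mass $p$, satisfies
$$\Big\|f-\int\phi_{1-z}\,d\nu_p\Big\|_*\le Ce^{-\lambda(\gamma-\delta)}.\tag{6}$$

By Hilbert space duality, the distance from $f$ to the convex cone generated by $\{\phi_{1-z}:z\in I\}$ equals $\sup\int_0^{z_1}G\,dm$. The supremum is over the functions
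$$G(z)=\int h(y)\phi_{1-z}(y)e^{y^2/2+|y|}dy,\qquad\|h\|_*\le1,$$
that are nonpositive on $I$. Since $\operatorname{Re}\frac1{1-z}>\frac12$ on $\mathbb D$, these functions are holomorphic on $\mathbb D$. They are bounded by a constant $C_1$ on the disc $\mathcal B=\{|z-z_0|\le\rho\}$.

Define $\widetilde V(z)=\rho V((z-z_0)/\rho)$ on $\mathcal B$. By Lemma 2:

- $\widetilde V=0$ on $\widetilde I=[z_0,z_0+\rho r]\subset(0,r)$;
- $\widetilde V=\tilde\gamma-\operatorname{Re}z$ on $\partial\mathcal B$, where $\tilde\gamma=z_0+\rho\gamma\in[\gamma-\delta/2,z_1]$;
- $\widetilde V\le-2\eta$ on $[r,z_1]$, for some $\eta>0$.

Let $H=Ge^{-\lambda z}$, $\beta=\max_{\widetilde I}|H|$ and $\beta^*=\max(\beta,C_1e^{-\lambda\tilde\gamma})$. The maximum principle, applied to $\log|H|-\lambda\widetilde V$ on $\mathcal B\setminus\widetilde I$, gives $|H|\le\beta^*e^{\lambda\widetilde V}$. Hence
$$\int_r^{z_1}|G|\,dm\le C\lambda\beta^*e^{-2\eta\lambda}.\tag{7}$$

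Suppose first that $\beta^*=\beta$. By continuity of $\widetilde V$, we have $|H|\le\beta e^{\eta\lambda}$ on a fixed neighbourhood of $\widetilde I$. Thus $|H'|\le C\beta e^{\eta\lambda}$ on $\widetilde I$, and $|H|\ge\beta/2$ on a subinterval of length $ce^{-\eta\lambda}$. As $G\le0$ on $I$,
$$\int_0^rG\,dm\le-c\lambda\beta e^{-\eta\lambda}.$$
For large $\lambda$ this outweighs (7), so $\int_0^{z_1}G\,dm\le0$.

If instead $\beta^*=C_1e^{-\lambda\tilde\gamma}$, then (7) gives $\int_0^{z_1}G\,dm\le Ce^{-\lambda\tilde\gamma}$.

So $f$ is within $Ce^{-\lambda\tilde\gamma}$ of a finite positive combination of the $\phi_{1-z}$, $z\in I$. By (4) and the tail bound on $m$, its total mass is $p+O(e^{-\lambda\tilde\gamma})$. Rescaling it to mass $p$ proves (6).

### C.3 The two examples

For $p=1/2$ we have $m_0=m$. Take $\nu=\nu_{1/2}$ and translate (5) by $-L/2$. Then (4) and (6) bound $\chi^2(P\|\phi_1)$ as required.

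For general $p$, take $\nu'=\nu_p$. Subtract from (5) its image under $y\mapsto-y$. The term involving $m_0$ is even and cancels. So $(1+p)(P^+-P^-)$ is a sum of four functions of norm at most $Ce^{-\lambda(\gamma-\delta)}$, each translated by at most $L$. Since $P^-\ge\frac12\phi_1(\cdot+pL)$, inequality (4) completes the proof. ∎

## Appendix D. Proof of Proposition 2

Write $\Delta_*=\Delta_*(M)$. The centroids of $P,Q\in\mathcal Q$ are $x_1,x_2$ and $y_1,y_2$, and their means are $\bar x,\bar y$. All statements concern large $M$, and all $o(\cdot)$ terms are uniform.

### D.1 Preliminary properties

Suppose that $d=1$ and that all four centroids lie in $[-W,W]$. The tail of either law beyond $y$ is at most $e^{-(|y|-W)_+^2/2}$. For a polynomial or sinusoid $h$, integration by parts on both half-lines gives
$$\Big|\int h\,d(P-Q)\Big|\le2D(P,Q)\int|h'(y)|\,e^{-(|y|-W)_+^2/4}\,dy.\tag{8}$$

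Now let $P,Q$ be $M$-close in any dimension. If $y_k$ is at distance $t$ from the segment $[x_1,x_2]$, some half-space has $Q$-mass at least $a/2$ and $P$-mass at most $e^{-t^2/8}$. Hence $t\le C$, and the same holds with $P$ and $Q$ exchanged. Applying (8) with $h(y)=y$ to projections, we obtain
$$|s(P)-s(Q)|\le C,\qquad\|\bar x-\bar y\|\le C(1+s(P))M^{-1/2}\log M.\tag{9}$$
In particular, $\|\bar x-\bar y\|=o(s(P))$ whenever $s(P)\ge\Delta_*$.

### D.2 Centroids on a line

**Lemma 5.** *Fix $\varepsilon,\mu>0$. Let $d=1$, let $W>0$ be the diameter of the four centroids, and let $x_0$ be one of them. Suppose that*
$$0<\omega\le(1-\varepsilon)\pi/\Delta_*,\qquad\omega W\le1/\mu,$$
*and that $S(x)=\pm\sin\omega(x-x_0)$ satisfies*
$$S(x_k)\le-\mu|x_k-x_0|/W,\qquad S(y_k)\ge\mu|y_k-x_0|/W\qquad(k=1,2).$$
*Then $P$ and $Q$ are not $M$-close.*

**Proof.** Translate so that $x_0=0$. If $\omega^2\le\frac12\log M$, take $h(y)=e^{\omega^2/2}\sin\omega y$. The left side of (2) then vanishes for all $x$, and the integral on the right of (8) is at most $M^{1/4}(2/\mu+4\omega)$.

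Otherwise $\omega$ is large and $W\le1$. Take $h$ from Lemma 4 with $\delta$ small. The error in (2) is at most $\mu|x|/(2W)$. By (3), the integral on the right of (8) is at most
$$M^{(1+2\delta/\gamma)(1-\varepsilon)^2/2}\le M^{1/2-c}.$$

In both cases, $M$-closeness would give $\int h\,d(P-Q)=o(1)$. However, all Gaussian components contribute to this integral with the same sign. Moreover $e^{\omega^2z/2}\ge1$, and some centroid is at distance at least $W/2$ from $0$. The integral therefore has modulus at least $a\mu/4$. ∎

**Lemma 6 (nested centroids).** *Fix $\varepsilon,\theta>0$. Suppose that $P,Q$ are $M$-close, that $x_1\le y_1\le y_2\le x_2$, and that $s=x_2-x_1\ge(1+\varepsilon)\Delta_*$. Then $|x_k-y_k|\le\theta s$ for $k=1,2$.*

**Proof.** We may take $\theta<1$ so small that $(1-\theta/2)(1+\varepsilon)>1$. By symmetry, it suffices to exclude $y_1-x_1>\theta s$. Take $S(x)=\sin\omega(x_2-x)$ with $\omega=\pi/((1-\theta/2)s)$. Then $S(x_1)=-\sin\frac{\pi\theta}{2-\theta}$. The phases $\omega(x_2-y_k)$ lie in $[0,\pi\frac{1-\theta}{1-\theta/2}]$, where $\sin u\ge cu$. Lemma 5 gives a contradiction. ∎

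**Lemma 7 (interlaced centroids).** *Fix $\varepsilon,\theta>0$. Suppose that $P,Q$ are $M$-close and that $x_1<y_1<x_2<y_2$. Suppose also that $s=x_2-x_1$ and $\ell=y_2-y_1$ satisfy*
$$s\ge2(1+\varepsilon)\Delta_*,\qquad\sqrt3\,\Delta_*\le\ell\le s.$$
*Then $|x_k-y_k|\le\theta s$ for $k=1,2$.*

**Proof.** We may take $\theta\le\min(\varepsilon,0.1)$. Put $t=(y_1-x_1)/\ell$ and $t'=(y_2-x_2)/\ell$. Then $t'\le t$, $t'<1$ and $W=(1+t)\ell$. It suffices to exclude $t>\theta$.

Since $\bar y\ge x_2-\ell$ and $\bar x\le x_2-as$, (9) gives $\ell\ge as/2$. Hence $t\le2/a$. We will take $\omega=\pi\beta/\ell$ with $\beta$ in a fixed compact subset of $(1,2)$. Then $\omega W$ is bounded and $-\sin\pi\beta\ge c$. We use two sinusoids:

| | at $x_1$ | at $y_1$ | at $x_2$ | at $y_2$ |
|---|---|---|---|---|
| $S_1=\sin\omega(x-y_2)$ | $-\sin\pi\beta(1+t)$ | $-\sin\pi\beta$ | $-\sin\pi\beta t'$ | $0$ |
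| $S_2=-\sin\omega(x-y_1)$ | $\sin\pi\beta t$ | $0$ | $-\sin\pi\beta(1-t')$ | $-\sin\pi\beta$ |

*Case 1: $\theta<t\le3/4$.* Use $S_1$ with $\beta=\frac{2+\theta}{1+t}\in[\frac87,\frac{2+\theta}{1+\theta}]$. Then $S_1(x_1)=-\sin\pi\theta$ and $\beta t'\le0.9$. As $W\ge s$, we have $\omega\le\frac{2+\varepsilon}{2+2\varepsilon}\,\pi/\Delta_*$.

In the other two cases we take $\beta\in[1.02,1.7]$, so that $\omega\le(1.7/\sqrt3)\pi/\Delta_*$. The endpoints of this range have ratio $5/3$.

*Case 2: $t>3/4$ and $t'\le1/2$.* Use $S_1$, with $\beta(1+t)\in\bigcup_{j\ge1}[2j+0.1,2j+0.9]$. Such a $\beta$ exists, because $1.7(1+t)>2.1$ and each gap of this union has endpoint ratio at most $41/29<5/3$. Here $\beta t'\le0.85$.

*Case 3: $t>3/4$ and $t'>1/2$.* Use $S_2$, with $\beta t\in\bigcup_{j\ge0}[2j+1.1,2j+1.9]$. Such a $\beta$ exists, because $1.7t>1.1$ and each gap has endpoint ratio at most $31/19<5/3$. Here $\beta(1-t')\le0.85$.

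In each case, the table and the bound $\sin u\ge cu$ on $[0,0.9\pi]$ give the hypotheses of Lemma 5 with a fixed $\mu$. This contradicts $M$-closeness. ∎

### D.3 Arbitrary dimension

**Proof of (i).** Suppose that $s(Q)=0$, and project onto the line through $x_1,x_2$. The single centroid of $Q$ is its mean. By (9), its projection lies in $[x_1,x_2]$, at distance at least $(a-o(1))s(P)$ from both ends. This contradicts Lemma 6.

**Proof of (ii).** Name the laws so that $s=s(P)\ge s(Q)$. Let $\psi\in[0,\pi/2]$ be the angle between the two lines of centroids.

Suppose that $\sin\psi\ge1/2$. Project onto the component of $x_2-x_1$ orthogonal to $y_2-y_1$. Then $Q$ becomes one cluster, while $P$ keeps separation at least $(1+\varepsilon)\Delta_*$. This contradicts (i).

Hence $\cos\psi>\sqrt3/2$. Project onto the line through $x_1,x_2$, and label the centroids in increasing order. The projected separation of $Q$ lies between $\sqrt3\,\Delta_*$ and $s$. By (9), the projection of $\bar y$ is interior to both intervals. Up to reflection, the centroids are thus nested or interlaced. By Lemmas 6 and 7, the projection of $y_k$ is within $\theta s$ of $x_k$, where we may take $\theta<1/4$.

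The component of $y_2-y_1$ orthogonal to the line then has length at most
$$s\sqrt{1-(1-2\theta)^2}\le2\sqrt\theta\,s.$$
The point $\bar y\in[y_1,y_2]$ is within $o(s)$ of the line. Therefore $\|x_k-y_k\|\le4\sqrt\theta\,s$ and $s(Q)\ge s/2$. As $\theta$ is arbitrarily small, (ii) follows.

**Proof of (iii).** We may take $\theta\le1$. Put $\tau=\theta^2/8$. For $P\in\mathcal F$, define
$$e_P=\frac{x_2-x_1}{s(P)},\qquad\alpha_k(P)=\|x_k-\bar x\|\in[as(P),s(P)].$$
By (9), the ratio of two separations in $\mathcal F$ is $O(\sqrt{\log M})$. We can thus split $\mathcal F$ into $O((\log\log M)^2)$ cells, in each of which $\alpha_1$ and $\alpha_2$ vary by a factor at most $1+\tau/2$.

Take $P,Q$ in one cell, and put $s=s(P)$ and $u=e_P^{\mathsf T}e_Q$. Project onto $e_P$, with origin $\bar x$. The centroids of $P$ become $-\alpha_1(P)$ and $\alpha_2(P)$. Those of $Q$ become $-u\alpha_1(Q)+o(s)$ and $u\alpha_2(Q)+o(s)$.

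If $0\le u\le1-\tau$, then $u\alpha_k(Q)\le(1-\tau/2)\alpha_k(P)$. If $-a/2\le u<0$, then $|u|\alpha_k(Q)\le3as/4$. In both cases, the projected centroids of $Q$ lie between those of $P$, at distance at least $a\tau s/5$ from them. Lemma 6 excludes this.

So either $u<-a/2$ or $u>1-\tau$. In the latter case,
$$\|x_k-y_k\|\le\big(\sqrt{2\tau}+\tau/2+o(1)\big)s\le\theta s.$$

In each cell, list a maximal family whose directions have pairwise inner products below $-a/2$. Expanding the squared norm of their sum shows that there are at most $1+2/a$ of them. By maximality, every member of the cell has $u>1-\tau$ with a listed member. The whole list has $O((\log\log M)^2)\le\log M$ members. ∎

## Appendix E. Proof of Lemma 1

This is the relative deviation argument of Vapnik and Chervonenkis (see Vapnik, 1998). We include it because the vectors are not identically distributed.

Let $\bar P$ be the average law, and $\widehat P'$ the empirical law of an independent copy of the sample. For each half-space $H$ with $\bar P(H)>0$,
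$$\mathbb E\Big(\sqrt{\widehat P'(H)}-\sqrt{\bar P(H)}\Big)^2\le\frac{\operatorname{Var}\widehat P'(H)}{\bar P(H)}\le\frac1n.$$
Markov's inequality therefore gives
$$\mathbb P\big[D(\widehat P,\bar P)>t+2/\sqrt n\big]\le\tfrac43\,\mathbb P\big[D(\widehat P,\widehat P')>t\big].$$

Condition on the unordered pairs formed by each vector and its copy. Let $T,T'$ be the counts of the two samples in $H$. Then $T+T'$ is fixed, and $T-T'$ is a sum of at most $T+T'$ independent signs. Also $|\sqrt T-\sqrt{T'}|\le|T-T'|/\sqrt{T+T'}$. By Hoeffding's inequality, this exceeds $t\sqrt n$ with probability at most $2e^{-nt^2/2}$. By Sauer's lemma, half-spaces cut at most $(2en/(d+1))^{d+1}$ subsets from $2n$ points.

Take $t=\frac14M^{-1/2}\log M$, which exceeds $2/\sqrt n$ for large $M$. With $u=n/(M(d+1))\ge1/6$, the failure probability is at most
$$\tfrac83\exp\big\{(d+1)\big[\log(2eMu)-u\log^2M/32\big]\big\}.$$
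This tends to zero uniformly in $u$ and $d$. ∎
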